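\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cM}{{\mathcal M}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ep}{\epsilon}
\newcommand{\oD}{\overline D}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the universal sampling rate distortion
theorem for Gaussian sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder sees $k$ of the $m$ components of a Gaussian memoryless source
whose covariance matrix is an unknown member of a compact convex set. A decoder
must reproduce all $m$ components under a mean-squared error constraint. We
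give a short proof of Boda's single-letter formulas for the least coding rate,
in both the Bayesian and the nonBayesian setting. Among covariance matrices
that the encoder cannot tell apart, the distortion of any code is an affine
function of the matrix. This reduces the Bayesian problem to that of a known
Gaussian source, and the nonBayesian formula then follows by a minimax
argument. The proof holds for an arbitrary prior, and expresses both rates
through reverse water-filling.
\end{abstract}

\begin{IEEEkeywords}
Fixed-set sampling, Gaussian source, least favorable covariance, minimax,
universal sampling rate distortion function.
\end{IEEEkeywords}

\section{Introduction}

Suppose that $m$ jointly Gaussian memoryless sources are to be reproduced from
a compressed description of a fixed $k$ of them, by a code designed without
knowledge of their covariance matrix. The encoder can learn the covariances
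among the sampled sources, but it never observes how the others depend on them.
The least rate that meets a given expected or peak distortion level is the
\emph{universal sampling rate distortion function} (USRDf). It was introduced
by Boda and Narayan \cite{BN} for finite families of discrete sources, and
characterized for Gaussian families by Boda \cite[Theorem 4]{Boda}. This paper
gives a simpler proof of the latter theorem.

When the distribution is known, the problem is one of remote source coding,
studied by Dobrushin and Tsybakov \cite{DT} and by Wolf and Ziv \cite{WZ}. We
use their separation of the mean-squared error into an estimation error and a
compression error.

For unknown but fully observed sources, Sakrison \cite{Sak} showed that the rate
for a compact class is that of its worst member. Building long universal codes
from a finite list of short ones goes back to Ziv \cite{Ziv} and to Neuhoff,
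Gray and Davisson \cite{NGD}. We take from Raginsky \cite{Rag} the device of
choosing a code from earlier samples, so that the choice is independent of the
samples being coded. Dembo and Weissman \cite{DW} treat unknown remote sources
by coding under several distortion measures at once. Our passage from Bayesian
to peak distortion is instead the minimax argument of statistical decision
theory \cite{Wald,Fan}.

The only earlier proof of the Gaussian theorem that we know is that in
\cite{Boda}. Its Bayesian achievability part uses a Vitali covering, a quantized
maximum-likelihood estimate, continuity of conditional densities and of an
optimal distortion allocation, and a fourth moment bound. The nonBayesian part
is outlined separately, and needs a further continuity lemma as well as codes
that meet a continuum of distortion constraints. The converse uses a Markov
chain lemma and a single-letterization.

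The present proof needs none of these steps. It rests on one observation: once
the covariance of the sampled sources is fixed, \emph{distortion is affine in
the full covariance matrix}. Averaging over what the encoder cannot learn
therefore amounts to replacing the matrix by its conditional mean. This gives
the converse at once, and it gives Bayesian achievability for \emph{every}
prior. Because every prior is allowed, the nonBayesian case follows from the
Bayesian one. The only coding theorem invoked is the classical one for a known,
fully observed Gaussian source, on which \cite{Boda} also relies.

Section~\ref{s:prelim} sets out the model, and Section~\ref{s:results} states the
results with an example. Section~\ref{s:proofs} proves achievability, then the
converse, and last the single-letter formulas.

\section{Preliminaries}\label{s:prelim}

Let $\cM=\{1,\dots,m\}$ and fix $A\subseteq\cM$ with $|A|=k\ge1$. Let $\Theta$ be
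a nonempty compact convex set of positive-definite $m\times m$ covariance
matrices. Under $P_\tau$, $\tau\in\Theta$, the vectors $X_{\cM t}$, $t\ge1$, are
i.i.d.\ $\mathcal N(\mathbf 0,\tau)$. The encoder observes
$X_A^n=(X_{A1},\dots,X_{An})$. We write $\tau_A$ and $\tau_{\cM A}$ for the
$A\times A$ and $\cM\times A$ blocks of $\tau$. Norms are Euclidean and
logarithms are binary.

Put $\Theta_1=\{\tau_A:\tau\in\Theta\}$. The \emph{atom} of $\tau_1\in\Theta_1$
is the compact convex set
\[
 \Lambda(\tau_1)=\{\tau\in\Theta:\tau_A=\tau_1\}.
\]
In the nonBayesian setting, the true covariance $\theta$ is an unknown element
of $\Theta$. In the Bayesian setting it is random, and its prior may be any Borel
probability measure on $\Theta$; in \cite{Boda} the prior has a positive
continuous density. Let $\theta_1=\theta_A$. For each $\tau_1$, fix a conditional
law of $\theta$ given $\theta_1=\tau_1$ that is carried by $\Lambda(\tau_1)$.
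The choice made on a null set of $\tau_1$ is immaterial. By convexity,
\[
 \bar\tau(\tau_1)\triangleq\E[\theta\mid\theta_1=\tau_1]\in\Lambda(\tau_1),
 \qquad \bar\theta\triangleq\bar\tau(\theta_1)\in\Theta .
\]

\begin{definition}
A \emph{code} $c=(f,\varphi)$ of length $n$ and rate $\frac1n\log J$ consists of a
measurable map $f:\R^{nk}\to\{1,\dots,J\}$ and a map
$\varphi:\{1,\dots,J\}\to\R^{nm}$. With $Y_\cM^n=\varphi(f(X_A^n))$, its distortion
is
\[
 d_c(\tau)=\frac1n\sum_{t=1}^n\E_\tau\|X_{\cM t}-Y_{\cM t}\|^2 .
\]
\end{definition}

\begin{definition}
A rate $R\ge0$ is \emph{achievable} at level $\Delta$ if, for each $\ep>0$ and all
large $n$, some code $c$ of length $n$ and rate below $R+\ep$ satisfies
\[
 \E[d_c(\theta)]\le\Delta+\ep\quad\text{(Bayesian)},\qquad
 \sup_{\tau\in\Theta}d_c(\tau)\le\Delta+\ep\quad\text{(nonBayesian)}.
\]
In each setting, the USRDf $R_A(\Delta)$ is the infimum of the achievable rates.
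\end{definition}

\begin{definition}
A \emph{test channel} $Q$ is a Markov kernel that generates $Y_\cM\in\R^m$ from
$X_A$ alone. Let $d_Q(\tau)=\E_\tau\|X_\cM-Y_\cM\|^2$, and let $I_Q(\tau_1)$ be the
mutual information $I(X_A\wedge Y_\cM)$ when $X_A\sim\mathcal N(\mathbf 0,\tau_1)$.
With $\inf\emptyset=\infty$, set
\begin{align*}
 \rho_A^{\cB}(\delta,\tau_1)
  &=\inf\{I_Q(\tau_1):\ \E[d_Q(\theta)\mid\theta_1=\tau_1]\le\delta\},\\
 \rho_A^{n\cB}(\delta,\tau_1)
  &=\inf\{I_Q(\tau_1):\ d_Q(\tau)\le\delta\text{ for all }\tau\in\Lambda(\tau_1)\}.
\end{align*}
The extreme distortion levels are
\begin{align*}
 \Delta_{\min,A}&=\E\big[\inf_Q\E[d_Q(\theta)\mid\theta_1]\big],
 &\Delta_{\max}&=\E[\tr\theta] &&\text{(Bayesian)},\\
 \Delta_{\min,A}&=\sup_{\tau_1\in\Theta_1}\inf_Q\max_{\tau\in\Lambda(\tau_1)}d_Q(\tau),
 &\Delta_{\max}&=\max_{\tau\in\Theta}\tr\tau &&\text{(nonBayesian)}.
\end{align*}
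\end{definition}

\noindent\emph{Remarks}: (i) These are the quantities of \cite{Boda}. The absolute
continuity required there holds whenever $I_Q$ is finite. Only unsampled
components contribute to $\Delta_{\min,A}$, since $Y_A=X_A$ is allowed.

\noindent(ii) In the Bayesian $\Delta_{\min,A}$ of \cite{Boda}, the minimum over
reproductions is printed inside the conditional expectation given
$(X_A,\theta_1)$, where it would be zero. We read it as standing outside, as it
does in \cite{BN}.

\section{Results}\label{s:results}

We recall the classical Gaussian rate distortion theorem
\cite[Ch.~9]{Gal}, \cite[Sec.~10.3]{CT}. Let $V,V_1,V_2,\dots$ be i.i.d.\ zero-mean
Gaussian vectors in a $k$-dimensional Euclidean space, with covariance
eigenvalues $\lambda_1,\dots,\lambda_k>0$. For $0\le r<\infty$, the reverse
water-filling value
\begin{equation}\label{e:classical}
 W(r,\lambda)=\min\Big\{\sum_{i=1}^k\lambda_i2^{-2rp_i}:\
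 p_i\ge0,\ \sum_{i=1}^kp_i=1\Big\}
\end{equation}
is the minimum of $\E\|V-Y\|^2$ subject to $I(V\wedge Y)\le r$. It is also the
infimum of the per-letter mean-squared error over block codes for $\{V_t\}$ of
any length and of rate at most $r$.

\subsection{Known pdf}

The matrix $K_\tau=\tau_{\cM A}\tau_A^{-1}\tau_{\cM A}^T$ has rank $k$. Let
$\lambda(\tau)$ list its positive eigenvalues in decreasing order, and put
\[
 e(\tau)=\tr(\tau-K_\tau),\qquad
 D(r,\tau)=e(\tau)+W(r,\lambda(\tau)),\qquad D(\infty,\tau)=e(\tau).
\]
By \eqref{e:classical}, $D$ is jointly continuous and is strictly decreasing in
$r$. Moreover, taking $p_i=1/k$ for the upper bound,
\begin{equation}\label{e:ends}
 D(0,\tau)=\tr\tau,\qquad 0\le D(r,\tau)-e(\tau)\le2^{-2r/k}\tr\tau .
\end{equation}
The following known result \cite{DT,WZ}, \cite[Theorem 1]{Boda} is reproved in
Section~\ref{s:proofs}.

\begin{proposition}\label{p:known}
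For every $\tau\in\Theta$,
\[
 \inf_{c:\ \mathrm{rate}(c)\le r}d_c(\tau)=D(r,\tau),\quad 0\le r<\infty,
 \qquad
 \min_{Q:\ I_Q(\tau_A)\le r}d_Q(\tau)=D(r,\tau),\quad 0\le r\le\infty .
\]
\end{proposition}

\subsection{Universal setting}

The next lemma is the key to the proof.

\begin{lemma}\label{l:affine}
For each code $c$, the function $d_c$ is continuous on $\Theta$ and affine on every
atom. For each test channel $Q$ and each atom, $d_Q$ is affine or identically
infinite on that atom. Hence, for $d=d_c$ or $d=d_Q$,
\begin{equation}\label{e:mean}
 \E[d(\theta)\mid\theta_1=\tau_1]=d(\bar\tau(\tau_1)).
\end{equation}
\end{lemma}

As a consequence, a single matrix can stand in for a whole atom.

\begin{proposition}\label{p:atom}
For $\tau_1\in\Theta_1$ and $0\le r\le\infty$,
\begin{align}
 \min_{Q:\ I_Q(\tau_1)\le r}\E[d_Q(\theta)\mid\theta_1=\tau_1]
   &=D(r,\bar\tau(\tau_1)),\label{e:atomB}\\
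 \inf_{Q:\ I_Q(\tau_1)\le r}\ \max_{\tau\in\Lambda(\tau_1)}d_Q(\tau)
   &=\max_{\tau\in\Lambda(\tau_1)}D(r,\tau).\label{e:atomN}
\end{align}
\end{proposition}

Now define
\[
 \oD(r)=\E[D(r,\bar\theta)]\quad\text{(Bayesian)},\qquad
 \oD(r)=\max_{\tau\in\Theta}D(r,\tau)\quad\text{(nonBayesian)}.
\]
Since $\Theta$ is compact, $\oD$ inherits continuity and strict monotonicity from
$D$. By \eqref{e:ends} it decreases from $\Delta_{\max}$ to $\oD(\infty)$, and
$\oD(\infty)=\Delta_{\min,A}$ by Proposition~\ref{p:atom} with $r=\infty$.

\begin{theorem}\label{t:main}
In either setting, let $\Delta_{\min,A}<\Delta\le\Delta_{\max}$, and let
$r^*\in[0,\infty)$ be the unique solution of $\oD(r^*)=\Delta$. Then
$R_A(\Delta)=r^*$. Furthermore, in the Bayesian setting
\begin{equation}\label{e:B}
 R_A(\Delta)=
 \min_{\substack{\{\Delta_{\tau_1},\ \tau_1\in\Theta_1\}\\ \E[\Delta_{\theta_1}]\le\Delta}}
 \ \max_{\tau_1\in\Theta_1}\rho_A^{\cB}(\Delta_{\tau_1},\tau_1),
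\end{equation}
and in the nonBayesian setting
\begin{equation}\label{e:N}
 R_A(\Delta)=\max_{\tau_1\in\Theta_1}\rho_A^{n\cB}(\Delta,\tau_1).
\end{equation}
\end{theorem}

\noindent\emph{Remarks}: (i) Formulas \eqref{e:B} and \eqref{e:N} are
\cite[Theorem 4]{Boda}. As there, \eqref{e:B} means that the infimum of the
supremum is attained, by an allocation whose supremum is also attained.

\noindent(ii) The equation $\oD(r^*)=\Delta$ shows that the nonBayesian USRDf is the
rate required for the least favorable $\tau\in\Theta$ when that $\tau$ is known.

\medskip
The example below is not needed for the proof. It shows that two continuity
properties asserted and used in \cite{Boda}, though not part of the theorem, can
fail on the boundary of $\Theta_1$. This is one reason to avoid them.

\begin{example}
Let $m=3$ and $A=\{1,2\}$, and let $\Theta$ consist of the matrices
\[
 \begin{pmatrix}2+x&y&0\\ y&2-x&0\\ 0&0&1+z\end{pmatrix},
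\]
where $(x,y,z)$ lies in the convex hull of the point $(1,0,1)$ and the unit circle
in the plane $z=0$. The atoms are segments $0\le z\le h(x,y)$ over the unit disc.
On the circle, $\tau_A$ has eigenvalues $3$ and $1$, and $h=0$ except that
$h(1,0)=1$. By \eqref{e:atomN}, $\rho_A^{n\cB}(3,\cdot)$ equals $\frac12\log12$ at
$(1,0)$ and $\frac12\log3$ on the rest of the circle. So it is discontinuous.

Under the uniform prior, $D(r^*,\bar\tau(\cdot))$ is $h/2$ plus a continuous
function. By \eqref{e:inverse} below, every optimal allocation in \eqref{e:B}
equals it almost everywhere. On the open disc $h$ is concave, hence continuous.
It tends to $1$ along the radius ending at $(1,0)$, and to $0$ at every other
boundary point. So no optimal allocation is continuous on $\Theta_1$. \qed
\end{example}

\section{Proofs}\label{s:proofs}

\subsection{Achievability proofs}

One identity yields both the result for a known pdf and the key lemma.

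\medskip
\noindent{\bf Proposition~\ref{p:known} and Lemma~\ref{l:affine}}:
Under $P_\tau$, let $V_t=\tau_{\cM A}\tau_A^{-1}X_{At}$, which has covariance
$K_\tau$. The residual $X_{\cM t}-V_t$ has mean zero and is independent of the
sampled sequence together with any output generated from it. Thus, for a code or
a test channel,
\begin{align}
 \E_\tau\|X_{\cM t}-Y_{\cM t}\|^2
 &=e(\tau)+\E_\tau\|V_t-Y_{\cM t}\|^2\label{e:orth}\\
 &=\tr\tau-2\,\E_\tau\big[Y_{\cM t}^T\,\tau_{\cM A}\tau_A^{-1}X_{At}\big]
   +\E_\tau\|Y_{\cM t}\|^2,\label{e:aff}
\end{align}
where \eqref{e:aff} is read as $\infty$ if its last term is infinite.

The $A$-coordinates of $V_t$ are $X_{At}$. Hence observing $X_{At}$ is equivalent
to observing $V_t$, a Gaussian vector in a $k$-dimensional subspace with covariance
eigenvalues $\lambda(\tau)$. Projecting the outputs orthogonally onto this subspace
does not increase \eqref{e:orth}, the rate or the mutual information. So
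Proposition~\ref{p:known} is the classical theorem applied to $\{V_t\}$; for
$r=\infty$, take $Y_\cM=V$.

On an atom, $\tau_A$ and the joint law of $(X_{At},Y_{\cM t})$ do not vary. Hence
\eqref{e:aff} is affine in $\tau$, or identically infinite. For a code, $d_c(\tau)$
is the integral of a fixed function of at most quadratic growth against the density
of $X_\cM^n$. This density is continuous in $\tau$, and is at most
$C2^{-a\|x\|^2}$ for some $C,a>0$ and all $\tau\in\Theta$. By dominated convergence,
$d_c$ is finite and continuous. \qed

\medskip
Two standard tools are needed for Theorem~\ref{t:main}. The first is a form of the
minimax theorem (cf.\ \cite{Wald,Fan}), proved in the Appendix. The second is a
two-stage code (cf.\ \cite{NGD,Rag}).

\begin{lemma}\label{l:minimax}
Let $\cF$ be a family of continuous real functions on a nonempty compact metric
space $S$, and let $a\in\R$. Suppose that for each Borel probability measure $\pi$
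on $S$, some $F\in\cF$ has $\int F\,d\pi<a$. Then some finite convex combination of
members of $\cF$ is less than $a$ everywhere on $S$.
\end{lemma}

\begin{lemma}\label{l:switch}
Let $c_1,\dots,c_L$ be codes of rate at most $r$, and let
$g:\R^{Nk}\to\{1,\dots,L\}$ be measurable. For every $n>N$ there is a code $c$ of
length $n$ and rate at most $r+\frac1n\log L$ such that, uniformly in
$\tau\in\Theta$,
\[
 d_c(\tau)=\sum_{j=1}^LP_\tau\big(g(X_A^N)=j\big)\,d_{c_j}(\tau)+O(1/n).
\]
\end{lemma}

\noindent\emph{Proof}: Let $n_j$ be the length of $c_j$. The encoder sends
$j=g(X_A^N)$ and applies $c_j$ to successive blocks after time $N$. The decoder
outputs zero at the first $N$ instants and at the $b_j<n_j$ instants left over.
Under $P_\tau$, the source after time $N$ is independent of $g(X_A^N)$. Therefore
\[
 n\,d_c(\tau)=N\tr\tau+\sum_{j=1}^LP_\tau\big(g(X_A^N)=j\big)
 \big[(n-N-b_j)\,d_{c_j}(\tau)+b_j\tr\tau\big].
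\]
The functions $\tr\tau$ and $d_{c_j}(\tau)$ are bounded on $\Theta$. \qed

\medskip
\noindent{\bf Theorem~\ref{t:main}, Bayesian setting}: We show that for every prior,
every finite $r\ge0$, every $\ep>0$ and all large $n$, there is a code $c$ of length
$n$ with
\begin{equation}\label{e:ach}
 \mathrm{rate}(c)<r+\ep,\qquad \E[d_c(\theta)]<\E[D(r,\bar\theta)]+\ep .
\end{equation}
The case $r=r^*$ says that $r^*$ is achievable.

As $c$ ranges over codes of rate at most $r$, the open sets
$\{\tau:d_c(\tau)<D(r,\tau)+\ep\}$ cover $\Theta$, by Proposition~\ref{p:known}.
Choose a finite subcover, given by $c_1,\dots,c_L$, and write $d_j=d_{c_j}$. Let
$j^*$ be the least index minimizing $d_j(\bar\theta)$. Since $j^*$ is a function of
$\theta_1$, \eqref{e:mean} gives
\begin{equation}\label{e:oracle}
 \E[d_{j^*}(\theta)]=\E[d_{j^*}(\bar\theta)]<\E[D(r,\bar\theta)]+\ep .
\end{equation}

It remains to learn $j^*$. Almost surely
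$\theta_1=\lim_N\frac1N\sum_{t\le N}X_{At}X_{At}^T$, so $j^*$ is determined by the
infinite sampled sequence. By L\'evy's zero-one law \cite[Sec.~14.2]{Wil},
$P(j^*=j\mid X_A^N)$ tends almost surely to the indicator of $\{j^*=j\}$. Hence the
most probable value $\hat\jmath_N$ of $j^*$ given $X_A^N$ is almost surely equal to
$j^*$ for all large $N$. By bounded convergence and \eqref{e:oracle}, we can fix $N$
with
\[
 \E[d_{\hat\jmath_N}(\theta)]<\E[D(r,\bar\theta)]+\ep .
\]
Lemma~\ref{l:switch} with $g(X_A^N)=\hat\jmath_N$ now gives \eqref{e:ach}. \qed

\medskip
\noindent{\bf Theorem~\ref{t:main}, nonBayesian setting}: Here
$D(r^*,\tau)\le\Delta$ on $\Theta$, and $\bar\theta\in\Theta$ whatever the prior. So
for each prior, \eqref{e:ach} supplies a code of rate below $r^*+\ep$ with
$\E[d_c(\theta)]<\Delta+\ep$. By Lemma~\ref{l:minimax}, there are codes
$c_1,\dots,c_L$ of rate below $r^*+\ep$ and a probability vector $w$ with
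\[
 \max_{\tau\in\Theta}\sum_{j=1}^Lw_j\,d_{c_j}(\tau)<\Delta+\ep .
\]
As the inequality is strict, we may take all $w_j$ to be multiples of $2^{-N}$ for
some $N$. The signs of the first $N$ samples of one component of $X_A$ are
independent fair bits under every $P_\tau$. Some function $g$ of these signs
therefore has $P_\tau(g=j)=w_j$ for all $\tau$ and $j$. Lemma~\ref{l:switch} yields
codes of all large lengths with rate below $r^*+2\ep$ and peak distortion below
$\Delta+\ep$. Thus $r^*$ is achievable. \qed

\subsection{Converse proof}

Let $c$ have rate at most $r$. By Proposition~\ref{p:known},
$d_c(\tau)\ge D(r,\tau)$ for all $\tau\in\Theta$. In the two settings this gives,
respectively,
\[
 \E[d_c(\theta)]=\E[d_c(\bar\theta)]\ge\oD(r),\qquad
 \max_{\tau\in\Theta}d_c(\tau)\ge\oD(r),
\]
where the equality is \eqref{e:mean}. So an achievable $R$ satisfies
$\oD(R+\ep)\le\Delta+\ep$ for all $\ep>0$. Hence $\oD(R)\le\Delta$, that is,
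$R\ge r^*$. This proves $R_A(\Delta)=r^*$. \qed

\subsection{Equivalence with the single-letter formulas}

\noindent{\bf Proposition~\ref{p:atom}}: Equation \eqref{e:atomB} follows from
\eqref{e:mean} and Proposition~\ref{p:known}. That proposition also gives ``$\ge$''
in \eqref{e:atomN}.

For ``$\le$'', let $a$ exceed the right side of \eqref{e:atomN}. A probability
measure $\pi$ on $\Lambda(\tau_1)$ has its mean $\tau'$ in $\Lambda(\tau_1)$. The
optimal channel $Q$ for $\tau'$ in Proposition~\ref{p:known} has
$I_Q(\tau_1)\le r$. By Lemma~\ref{l:affine}, $d_Q$ is affine on the atom, so
$\int d_Q\,d\pi=D(r,\tau')<a$. Lemma~\ref{l:minimax} then gives a finite mixture
$\tilde Q=\sum_jw_jQ_j$ of such channels with $d_{\tilde Q}=\sum_jw_jd_{Q_j}<a$ on the
atom. Mutual information is convex in the channel, so $I_{\tilde Q}(\tau_1)\le r$.
\qed

\medskip
\noindent{\bf Formula \eqref{e:B}}: By \eqref{e:atomB} and the continuity and
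monotonicity of $D$, the infimum defining $\rho_A^\cB$ is attained when finite, and
for $0\le r<\infty$,
\begin{equation}\label{e:inverse}
 \rho_A^\cB(\delta,\tau_1)\le r
 \quad\Longleftrightarrow\quad D(r,\bar\tau(\tau_1))\le\delta .
\end{equation}
If a feasible allocation has
$\sup_{\tau_1}\rho_A^\cB(\Delta_{\tau_1},\tau_1)=r<\infty$, then
$\Delta\ge\E[\Delta_{\theta_1}]\ge\oD(r)$, and so $r\ge r^*$. The allocation
$\Delta_{\tau_1}=D(r^*,\bar\tau(\tau_1))$ has mean $\Delta$. As $D$ is strictly
decreasing in $r$, it gives $\rho_A^\cB(\Delta_{\tau_1},\tau_1)=r^*$ for every
$\tau_1$. Hence the right side of \eqref{e:B} equals $r^*$, with both extrema
attained. \qed

\medskip
\noindent{\bf Formula \eqref{e:N}}: If $r>r^*$, the right side of \eqref{e:atomN} is
at most $\oD(r)<\Delta$. Hence $\rho_A^{n\cB}(\Delta,\tau_1)\le r^*$ for every
$\tau_1$. Next choose $\tau^*\in\Theta$ with $D(r^*,\tau^*)=\Delta$. By
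Proposition~\ref{p:known} and strict monotonicity, $d_Q(\tau^*)\le\Delta$ forces
$I_Q(\tau^*_A)\ge r^*$. So the maximum in \eqref{e:N} equals $r^*$ and is attained at
$\tau_1=\tau_A^*$. This completes the proof of Theorem~\ref{t:main}. \qed

\appendix[Proof of the minimax lemma]

Suppose that the conclusion of Lemma~\ref{l:minimax} fails. Then the convex hull of
$\cF$ is disjoint from the open convex set $U=\{u\in C(S):\max u<a\}$. By the
Hahn--Banach theorem, there is a nonzero continuous linear functional $\ell$ on
$C(S)$ with $\ell(u)\le\ell(F)$ for all $u\in U$ and $F\in\cF$.

If $u\in U$ and $v\in C(S)$ is nonnegative, then $u-tv\in U$ for all $t>0$. This
forces $\ell(v)\ge0$. By the Riesz representation theorem, $\ell$ is, after scaling,
integration against a probability measure $\pi$. Letting constant functions $u$
increase to $a$ gives $\int F\,d\pi\ge a$ for every $F\in\cF$, contrary to the
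hypothesis. \qed

\end{document}
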